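# A quantitative three solutions theorem and its optimal order in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the size of the multiplicity produced by a strict minimax inequality, and we show by examples that the estimate has the optimal order in the dimension. The main result is the following.

Let $X$ be an $n$-dimensional real normed space and $F:X\to\mathbf R$ a non-convex $C^1$ function of superlinear growth. Put $\gamma=\sup_X(F-F^{**})$. Assume that, for each $y\in X^*$, the solution set of $F'(x)=y$ has diameter at most $R<+\infty$. Then, for each positive $r<\gamma/(nR)$, there is a ball of radius $r$ in $X^*$ all of whose points $y$ give at least three solutions.

In $\ell_1^n$ the factor $n$ cannot be replaced by a number smaller than $n-\frac12$. In no $n$-dimensional normed space can it be replaced by a number smaller than $n/130$. For bounded perturbations of $F$, the optimal factor is exactly $n$. In every infinite-dimensional Hilbert space there are examples with no such ball at all.

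## 1. Introduction

Let $X,\Lambda$ be non-empty sets and $f:X\times\Lambda\to\mathbf R$. Since the papers [13] and [8], the strict inequality
$$\sup_\Lambda\inf_Xf<\inf_X\sup_\Lambda f\tag{1}$$
has been a standard source of multiplicity theorems. In [9], B. Ricceri gave a general criterion for (1). Combining it with results of S. J. N. Mosconi [5] and of P. Pucci and J. Serrin [7], he obtained

THEOREM A ([9], Theorem 1.2). - *Let $X$ be a finite-dimensional real Hilbert space and $J:X\to\mathbf R$ a $C^1$ function whose set $M_J$ of global minima is non-empty. Put*
$$\theta=\inf\left\{\frac{J(x)-J(u)}{\|x-u\|^2}:u\in M_J,\ x\ne u\right\},\qquad \eta=\liminf_{\|x\|\to+\infty}\frac{J(x)}{\|x\|^2}.$$
*If $2\theta<\mu<2\eta$, then the equation $J'(x)-\mu x=y$ has at least three solutions for some $y\in X$.*

By Remark 3.7 of [9], the dimension may be infinite if one adds weak lower semicontinuity and the Palais-Smale condition. Later results, again under compactness assumptions, find a suitable $y$ in any prescribed dense convex set ([10], [11]; see also [14]). In [12], two global minima are obtained for every sufficiently small bounded perturbation, but the parameter depends on the perturbation.

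These results do not estimate how large the set of such $y$ is, nor how large a perturbation a single $y$ can withstand. We give lower bounds for both quantities, and examples showing that the dimension must enter them.

We need some definitions. For a real normed space $X$, let $\mathcal F(X)$ be the family of all non-convex $C^1$ functions $F:X\to\mathbf R$ such that $F(x)/\|x\|\to+\infty$ as $\|x\|\to+\infty$. Let $\mathcal F_2(X)$ consist of those with $\liminf_{\|x\|\to+\infty}F(x)/\|x\|^2>0$. In Theorem A, the function $F=J-\frac\mu2\|\cdot\|^2$ lies in $\mathcal F_2(X)$. Up to a linear term, every member of $\mathcal F_2(X)$ arises in this way (Remark 3.2).

For $F\in\mathcal F(X)$ and $y\in X^*$, put $S(y)=\{x\in X:F'(x)=y\}$. Denoting by $F^{**}$ the convex envelope of $F$, set
$$\gamma(F)=\sup_X(F-F^{**}),\qquad R(F)=\sup_{y\in X^*}\operatorname{diam}S(y),\qquad N(F)=\sup_{y\in X^*}\operatorname{card}S(y).$$
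Finally, let $\rho_k(F)$ be the supremum of the radii of the open balls of $X^*$ on which $\operatorname{card}S(y)\ge k$, with value $0$ if there is no such ball. Thus $\rho_3\le\rho_2$. The number $R(F)$ is finite, for instance, when $F'$ differs from an invertible linear operator by a bounded map.

Our lower bound is as follows.

THEOREM 1.1. - *Let $X$ be an $n$-dimensional real normed space and let $F\in\mathcal F(X)$, with $R(F)<+\infty$.*

*Then $R(F)>0$, $N(F)\ge3$ and*
$$\rho_3(F)\ge\frac{\gamma(F)}{\min\{n,N(F)-1\}\,R(F)}.$$

The factor $n$ has the right order for every norm, even if one asks for only two solutions.

THEOREM 1.2. - *$(a)$ For each $n\ge1$ and each positive $c<n-\frac12$, there is $F\in\mathcal F_2(\ell_1^n)$ such that $R(F)<+\infty$ and*
$$\rho_2(F)<\frac{\gamma(F)}{c\,R(F)}.$$
*$(b)$ For each $n$-dimensional real normed space $X$, there is $F\in\mathcal F_2(X)$ such that $R(F)<+\infty$ and*
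$$\rho_2(F)<\frac{130\,\gamma(F)}{n\,R(F)}.$$

For bounded perturbations we get the exact constant. We write $\operatorname{osc}\psi=\sup\psi-\inf\psi$.

THEOREM 1.3. - *Let $X$ be an $n$-dimensional real normed space.*

*$(a)$ For each $F\in\mathcal F(X)$ and each $\kappa<\gamma(F)/n$, there is $y^*\in X^*$ such that, for every $C^1$ function $\psi:X\to\mathbf R$ with $\operatorname{osc}\psi\le\kappa$, the equation $F'(x)+\psi'(x)=y^*$ has at least three solutions.*

*$(b)$ For each $\kappa>1$, there is $F\in\mathcal F_2(X)$, with $\gamma(F)\ge n$, such that for every $y\in X^*$ there is a $C^1$ function $\psi$ with $\operatorname{osc}\psi\le\kappa$ for which the equation $F'(x)+\psi'(x)=y$ has exactly one solution.*

In infinite dimension, the set of data giving multiplicity can be nowhere dense.

THEOREM 1.4. - *On each infinite-dimensional real Hilbert space $X$ there is a real-analytic function $J$, with $\theta=0$ and $\eta=\frac12$, having the following property. For each $\mu\in\,]0,1[$, the equation*
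$$J'(x)-\mu x=y$$
*has exactly one solution for all $y$ outside a closed nowhere dense set, and in particular for all $y$ in a certain dense convex set independent of $\mu$. Moreover, $F=J-\frac\mu2\|\cdot\|^2$ lies in $\mathcal F_2(X)$ and $R(F)<+\infty$.*

The lower bounds come from Theorem 3.1, which applies to quasi-concave families with $n$ parameters. It says that, for a single parameter, the whole gap in (1) is spanned by at most $n$ persistent homology classes of the sublevel sets.

Its proof adapts the classical method of acyclic carriers and the Hopf trace formula ([6]). A loss proportional to the dimension occurs, for a similar reason, in the approximate nerve theorem of D. Govc and P. Skraba [2]. A symplectic analogue of Theorem 1.1 is K. Irie's bound $2(n+1)r$ for the capacity of the disc cotangent bundle of a domain of $\mathbf R^n$ with inradius $r$ ([3]). The multiplier argument used in our examples is familiar from the trust region problem ([4]).

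## 2. Notations

By $H_k$, $k\ge0$, we mean reduced singular homology with coefficients in $\mathbf Z/2$, with $H_k(\emptyset)=0$. For a real function $G$ on a topological space and $s\le t$, we denote by
$$i_k(G,s,t):H_k(\{G<s\})\to H_k(\{G<t\})$$
the map induced by inclusion.

The *depth* $d(G)\in[0,+\infty]$ is the infimum of all $b>0$ such that $i_k(G,s,s+b)=0$ for all $k$ and $s$. It is a version of the boundary depth of [15]. Comparing sublevel sets, one gets
$$d(G)\le d(G+\psi)+\operatorname{osc}\psi\tag{2}$$
for every bounded $\psi$.

We say that $G$ has an *$n$-staircase of height* $H>0$ if there are real numbers
$$\inf G=a_0\le a_1\le\dots\le a_n=a_0+H$$
such that $i_{k-1}(G,s,t)\ne0$ whenever $1\le k\le n$ and $a_{k-1}<s<t<a_k$. In this case $a_k-a_{k-1}\le d(G)$ for each $k$, and so
$$H\le n\,d(G).\tag{3}$$

Finally, let $X$ be a metric space and $\Lambda$ a non-empty compact convex subset of an $n$-dimensional normed space. We denote by $\mathcal A(X,\Lambda)$ the family of all $f:X\times\Lambda\to\mathbf R$ such that:

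- $f(\cdot,\lambda)$ is continuous and bounded below for each $\lambda$;
- $f(x,\cdot)$ is quasi-concave for each $x$;
- for each $r\in\mathbf R$, the family $\{f(x,\cdot):\inf_\Lambda f(x,\cdot)\le r\}$ is equicontinuous.

## 3. Results and proofs

We begin with the abstract result.

THEOREM 3.1. - *Let $f\in\mathcal A(X,\Lambda)$ and let $\beta$ satisfy*
$$\sup_\Lambda\inf_Xf<\beta<\inf_X\sup_\Lambda f.$$
*Then there is $\lambda^*\in\Lambda$ such that $f(\cdot,\lambda^*)$ has an $n$-staircase of height $\beta-\inf_Xf(\cdot,\lambda^*)$.*

PROOF. The open sets $\{x:f(x,\lambda)>\beta\}$, $\lambda\in\Lambda$, cover $X$. By a partition of unity and quasi-concavity, there is a continuous map $p:X\to\Lambda$ such that $f(x,p(x))>\beta$ for all $x$.

Let $\Delta$ be an $n$-simplex containing $\Lambda$, and $\pi:\Delta\to\Lambda$ a continuous retraction. For $\lambda\in\Delta$, put
$$g_\lambda=\min\{f(\cdot,\pi(\lambda)),\beta\},\qquad m(\lambda)=\inf_Xg_\lambda=\inf_Xf(\cdot,\pi(\lambda)).$$
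By equicontinuity, $\lambda\mapsto g_\lambda$ is uniformly continuous for the supremum distance. Hence $m$ is continuous, and $\max m<\beta$.

Fix $\varepsilon>0$ with $\max m+2\varepsilon<\beta$. Take a triangulation $K$ of $\Delta$ so fine that $|g_\lambda-g_{\lambda'}|\le\varepsilon$ whenever $\lambda,\lambda'$ lie in a common simplex. For each $\sigma\in K$, choose $\lambda_\sigma\in\sigma$ and write $g_\sigma=g_{\lambda_\sigma}$.

We define levels $a_\sigma\in\,]-\infty,+\infty]$ by induction on the dimension. For a vertex, put $a_\sigma=m(\lambda_\sigma)+\varepsilon$. If $\dim\sigma=k\ge1$, put
$$b_\sigma=\varepsilon+\max\{a_\tau:\tau\text{ is a facet of }\sigma\},$$
$$a_\sigma=\varepsilon+\inf\{t\in\mathbf R:t\ge b_\sigma,\ i_{k-1}(g_\sigma,b_\sigma,t)=0\},$$
where $\inf\emptyset=+\infty$.

We claim that $a_\sigma>\beta-\varepsilon$ for some $\sigma$. Suppose not. Then there is a chain map $c$, from the simplicial chains of $K$ to the singular chains of $X$, with $c(\sigma)$ supported in $\{g_\sigma<a_\sigma\}$. Indeed, send each vertex $\sigma$ to a point of this set. Once $c$ is defined in dimensions less than $k=\dim\sigma$, the reduced cycle $c(\partial\sigma)$ lies in $\{g_\sigma<b_\sigma\}$. So it bounds a chain $c(\sigma)$ in $\{g_\sigma<a_\sigma\}$.

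For $\lambda\in\Delta$, let $v(\lambda)$ be a vertex of $K$ at which the barycentric coordinate of $\lambda$ is largest. That coordinate is at least $1/(n+1)$. Hence there is $\delta>0$ such that, if $\|\lambda-\lambda'\|\le\delta$, then $v(\lambda')$ is a vertex of the smallest simplex of $K$ containing $\lambda$.

To a singular simplex of $\Delta$ of diameter at most $\delta$, with vertices $\lambda_0,\dots,\lambda_k$, assign $[v(\lambda_0),\dots,v(\lambda_k)]$, or $0$ if a vertex is repeated. This defines a chain map $q$ on such small simplices. If $\operatorname{sd}$ is a sufficiently high iterate of barycentric subdivision, then $q\circ\operatorname{sd}\circ p_\#\circ c$ is a chain endomorphism of $K$ which sends vertices to vertices. Since $K$ is acyclic, its Lefschetz number is $1$. By the Hopf trace formula, some $\sigma$ occurs in its own image.

Consequently, there is $x$ in the support of $c(\sigma)$ such that $p(x)$ and $\sigma$ lie in a common simplex. This gives
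$$\beta=g_{p(x)}(x)\le g_\sigma(x)+\varepsilon<a_\sigma+\varepsilon\le\beta,$$
which is absurd. The claim is proved.

Let $\sigma$ have the least dimension $j$ among the simplices with $a_\sigma>\beta-\varepsilon$. Then $j\ge1$. Choose faces $\sigma_0\subset\dots\subset\sigma_j=\sigma$, with $\dim\sigma_k=k$, such that $b_{\sigma_k}=a_{\sigma_{k-1}}+\varepsilon$. Put $\lambda^\varepsilon=\lambda_\sigma$, and
$$a_k^\varepsilon=a_{\sigma_k}\quad(k<j),\qquad a_k^\varepsilon=\beta\quad(j\le k\le n).$$
These numbers are non-decreasing, and $|a_0^\varepsilon-m(\lambda^\varepsilon)|\le2\varepsilon$.

Suppose that $a^\varepsilon_{k-1}+2\varepsilon\le s\le t<a_k^\varepsilon-3\varepsilon$. Then $k\le j$, $t+\varepsilon<a_{\sigma_k}-\varepsilon$, and
$$\{g_{\sigma_k}<b_{\sigma_k}\}\subseteq\{g_{\lambda^\varepsilon}<s\}\subseteq\{g_{\lambda^\varepsilon}<t\}\subseteq\{g_{\sigma_k}<t+\varepsilon\}.$$
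By the definition of $a_{\sigma_k}$, the composite inclusion is non-zero on $H_{k-1}$. Hence $i_{k-1}(g_{\lambda^\varepsilon},s,t)\ne0$.

Now let $\varepsilon\to0$ along a sequence for which $\lambda^\varepsilon\to\bar\lambda$ and $a_k^\varepsilon\to a_k$ for all $k$. Then $a_0=m(\bar\lambda)$ and $a_n=\beta$. If $a_{k-1}<s'<s<t<t'<a_k$ and $\varepsilon$ is small, the non-zero map $i_{k-1}(g_{\lambda^\varepsilon},s',t')$ factors through $i_{k-1}(g_{\bar\lambda},s,t)$. So the latter is non-zero. Below the level $\beta$, the functions $g_{\bar\lambda}$ and $f(\cdot,\pi(\bar\lambda))$ have the same sublevel sets. Thus we can take $\lambda^*=\pi(\bar\lambda)$. △

The next lemma passes from homology to critical points.

LEMMA 3.1. - *Let $X$ be a real Banach space and let $G:X\to\mathbf R$ be $C^1$, bounded below and satisfying the Palais-Smale condition.*

*$(a)$ If $s<t\le+\infty$ and $[s,t[$ contains no critical value, then each $i_k(G,s,t)$ is an isomorphism.*

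*$(b)$ If $d(G)>0$, then $G$ has at least three critical points.*

*$(c)$ If $G$ has an $n$-staircase of height $H$ and exactly $N<+\infty$ critical values, then $H\le(N-1)\,d(G)$.*

PROOF. The set of critical values is closed. Moreover, $\{G\le a\}$ is a strong deformation retract of $\{G\le b\}$ whenever $[a,b]$ contains no critical value ([1], Chapter I). Since singular chains have compact support, $(a)$ follows. In particular, $\{G<s\}$ is acyclic when $s$ exceeds all critical values.

To prove $(b)$, assume that $G$ has at most two critical points, and put $c=\min G$. We show that $H_k(\{G<s\})=0$ for all $k$ and $s$, so that $d(G)=0$. The only case to consider is $c<s\le c'$, where $c'$ is a second critical value. Then $G$ has a unique global minimum $x_0$. By Ekeland's principle and the Palais-Smale condition, every minimizing sequence converges to $x_0$. Hence there are a ball $B$ and $\varepsilon\in\,]0,s-c[$ such that
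$$\{G<c+\varepsilon\}\subseteq B\subseteq\{G<s\}.$$
So the isomorphism $i_k(G,c+\varepsilon,s)$ is zero, as required.

To prove $(c)$, let $c_1<\dots<c_N$ be the critical values, so that $c_1=a_0$. For all but finitely many $s\in\,]a_0,a_n[$, the set $\{G<s\}$ has non-zero homology. Hence $a_n\le c_N$. If $c_i<a_n$, then by $(a)$ the inclusions between levels in $]c_i,c_{i+1}[$ induce non-zero isomorphisms in some degree. Therefore $c_{i+1}-c_i\le d(G)$, and it remains to sum over these $i$. △

Theorem 3.1, formulas (2) and (3), and Lemma 3.1$(b)$ immediately give

THEOREM 3.2. - *Let $X$ be a real Banach space, let $f\in\mathcal A(X,\Lambda)$, and let*
$$0\le\kappa<\frac1n\Big(\inf_X\sup_\Lambda f-\sup_\Lambda\inf_Xf\Big).$$
*Then there is $\lambda^*\in\Lambda$ such that every $C^1$ functional $G$ on $X$ which satisfies the Palais-Smale condition and $\operatorname{osc}(G-f(\cdot,\lambda^*))\le\kappa$ has at least three critical points.*

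For Theorem 1.1 we also need to control the depth under linear perturbations. These are unbounded, so (2) does not apply.

LEMMA 3.2. - *Under the assumptions of Theorem 1.1, the function $y\mapsto d(F-y)$ is finite and Lipschitzian on $X^*$, with constant $R(F)$.*

PROOF. Put $R=R(F)$. Each $F-y$ is coercive, and so satisfies the Palais-Smale condition. The set $S(y)$ contains a global minimum of $F-y$, and these minima remain bounded when $y$ does. Since $R<+\infty$, the map $F'$ is therefore proper. In particular, the critical values of $F-y$ are bounded, and $d(F-y)<+\infty$ by Lemma 3.1$(a)$.

Fix $y\in X^*$ and $\varepsilon>0$. Let $U$ and $U'$ be the open neighbourhoods of $S(y)$ of radii $\varepsilon$ and $\varepsilon/2$. By properness,
$$c:=\inf_{x\notin U'}\|F'(x)-y\|>0.$$
Take a Lipschitzian $\chi:X\to[0,1]$ equal to $0$ on $U'$ and to $1$ outside $U$. A partition of unity gives a locally Lipschitzian vector field $W$ such that
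$$\|W(x)\|\le\chi(x),\qquad (F'(x)-y)(W(x))\ge\tfrac c2\,\chi(x).$$
Let $\Phi_\tau$ be the flow of $-W$.

Let $v\in X^*$, with $\|v\|\le c/4$, and put $G_0=F-y$, $G_1=G_0-v$. Both functions are bounded below and non-increasing along the flow. Outside $U$ they decrease at rate at least $c/4$. Hence, for each compact set $Q$, there is $\tau$ such that every orbit starting in $Q$ meets $U$ before time $\tau$. Comparing $G_0$ and $G_1$ at a point where the orbit meets $U$, we get, for $x\in Q$,
$$G_0(\Phi_\tau(x))\le G_1(x)+\sup_Uv,\qquad G_1(\Phi_\tau(x))\le G_0(x)-\inf_Uv.$$

Let $b>d(G_0)$ and let $z$ be a reduced cycle in $\{G_1<s\}$. For large $\tau$, the cycle $\Phi_\tau z$ lies in $\{G_0<s+\sup_Uv\}$. So it bounds a chain $w$ in $\{G_0<s+\sup_Uv+b\}$. For large $\tau'$, the chain $\Phi_{\tau'}w$ lies in $\{G_1<s+b+\operatorname{osc}_Uv\}$. Its boundary $\Phi_{\tau+\tau'}z$ is homologous to $z$ in $\{G_1<s\}$. Thus $d(G_1)\le d(G_0)+\operatorname{osc}_Uv$. By symmetry,
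$$|d(G_1)-d(G_0)|\le\operatorname{osc}_Uv\le(R+2\varepsilon)\|v\|.$$
So the pointwise Lipschitz constant of $y\mapsto d(F-y)$ is everywhere at most $R$. The conclusion follows by restricting to segments. △

We can now prove the lower bounds.

*Proof of Theorems 1.1 and 1.3$(a)$.* Fix $H\in\,]0,\gamma(F)[$. Choose $x_0\in X$ with $\beta:=F^{**}(x_0)+H<F(x_0)$. Let $\Lambda$ be the closed ball of $X^*$ of radius $L$ centred at $0$, and put
$$f(x,\lambda)=F(x)-\lambda(x-x_0).$$
The growth of $F$ gives $f\in\mathcal A(X,\Lambda)$. Moreover, for $L$ large,
$$\sup_\Lambda\inf_Xf\le F^{**}(x_0)<\beta<\inf_{x\in X}\big(F(x)+L\|x-x_0\|\big)=\inf_X\sup_\Lambda f.$$
Coercive $C^1$ functions on $X$ satisfy the Palais-Smale condition. So Theorem 1.3$(a)$ follows from Theorem 3.2, taking $H>n\kappa$.

By Theorem 3.1, there is $y^*$ such that $F-y^*$ has an $n$-staircase of height at least $H$. By (3) and Lemma 3.1$(b)$, the set $S(y^*)$ has at least three points. Hence $R(F)>0$ and $N(F)\ge3$. By (3) and Lemma 3.1$(c)$,
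$$d(F-y^*)\ge\frac H{\min\{n,N(F)-1\}}.$$
By Lemma 3.2, we have $d(F-y)>0$ whenever $\|y-y^*\|<d(F-y^*)/R(F)$. For all such $y$ there are at least three solutions. Letting $H\to\gamma(F)$ proves Theorem 1.1. △

All the finite-dimensional examples are built from one function. Fix an integer $m\ge1$, a number $T\in[m-\frac12,m]$ and $\varepsilon\in\,]0,\frac1{m+5}[$. Put $\ell=1+(m+5)\varepsilon<2$. For $s\in\mathbf R$ and $u\in\mathbf R^m$, set
$$\varphi(s)=\sqrt{s^2+\varepsilon^2}-\varepsilon,\qquad h(s)=T(1-s)+\frac T{2\varepsilon}\big((s-1)^+\big)^2,$$
$$\nu(u)=\sum_{k=1}^m\varphi(u_k),\qquad t(u)=h'(\nu(u)),\qquad P(u)=\sum_{k=1}^m(k-1)\varphi(u_k)+h(\nu(u)).$$
The function $\varphi$ is strictly convex, with $|\varphi'|<1$ and $|s|-\varepsilon\le\varphi(s)\le|s|$. The function $h$ is convex and $C^1$, and $t(u)\ge-T$. We have
$$\partial_kP(u)=(k-1+t(u))\,\varphi'(u_k).\tag{4}$$

LEMMA 3.3. - *The function $P$ lies in $\mathcal F_2(\mathbf R^m)$. One has $P(0)=T$ and $P(\pm\bar u)=0$, where $\bar u=(\sqrt{1+2\varepsilon},0,\dots,0)$. Moreover:*

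*$(a)$ If $C$ is a convex $C^1$ function and $y\in\mathbf R^m$, the equation $P'(u)+C'(u)=y$ has at most one solution with $t(u)>0$.*

*$(b)$ If $|\partial_kP(u)|\le2T$ for all $k$, then $\|u\|_1<\ell$.*

*$(c)$ If $t(u)\le0$, then $|\partial_kP(u)|\le T$ for all $k$, and $\min_k|\partial_kP(u)|<T-m+1$.*

PROOF. The first assertions are immediate, since $\nu(\pm\bar u)=1$.

Let $u$ be a solution as in $(a)$, and put $t=t(u)$. By the convexity of $h$, for all $v$,
$$P(v)\ge\sum_{k=1}^m(k-1+t)\varphi(v_k)+h(\nu(u))-t\nu(u).$$
The right-hand side is strictly convex, and it has the same value and derivative as $P$ at $u$. So $u$ is the unique global minimum of $P+C-y$. This proves $(a)$.

In $(b)$, suppose $\nu(u)\ge1+5\varepsilon$. Then $t(u)\ge4T$, and (4) gives $|\varphi'(u_k)|\le\frac12$ for all $k$. Hence $|u_k|\le\varepsilon$ and $\nu(u)\le m\varepsilon<1$, a contradiction. Therefore $\|u\|_1\le\nu(u)+m\varepsilon<\ell$.

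In $(c)$, we have $-t(u)\in[0,T]$, and so $|k-1+t(u)|\le T$ for all $k$. Since $T-m+1\ge\frac12$, each point of $[0,T]$ is within $T-m+1$ of one of the integers $0,\dots,m-1$. Both assertions now follow from (4). △

*Proof of Theorem 1.2$(a)$.* Take $m=n$, $T=n-\frac12$ and $F=P$. Then $\gamma(F)\ge T$.

If $S(y)$ has two points, one of them satisfies $t(u)\le0$ by Lemma 3.3$(a)$. Parts $(c)$ and $(b)$ of the lemma then give $\|y\|_\infty\le T$ and $\|u\|_1<\ell$ for all $u\in S(y)$. Hence $R(F)\le2\ell$.

If $|y_k|\ge\frac12$ for all $k$, no solution has $t(u)\le0$, by Lemma 3.3$(c)$. So the solution is unique. Every point of $\ell_\infty^n$ is within $\frac12$ of such a $y$. Hence $\rho_2(F)\le\frac12$, and
$$\rho_2(F)R(F)\le\ell\le\frac{\ell\,\gamma(F)}{n-\frac12}.$$
It suffices to take $\varepsilon$ small. △

*Proof of Theorem 1.3$(b)$.* The statement does not depend on the norm. Take $X=\mathbf R^n$, $m=T=n$ and $F=P$, so that $\gamma(F)\ge n$. If $\|y\|_\infty>n$, then $\psi=0$ works, by Lemma 3.3$(a)$ and $(c)$.

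Otherwise, choose $s_k\in\{-1,1\}$ with $s_ky_k\ge0$, and put
$$\Psi(u)=\frac12\sum_{k=1}^n(\varphi(u_k)-s_ku_k).$$
This function is convex, and $|\partial_k\Psi|\le1$. For $\|u\|_1\le\ell$, its values lie in $I=[-\frac{n\varepsilon}2,\ell]$. Take a $C^1$ function $\zeta:\mathbf R\to\mathbf R$ equal to the identity on $I$, with $0\le\zeta'\le1$ and $\operatorname{osc}\zeta\le\ell+n\varepsilon$. Put $\psi=\zeta\circ\Psi$. For small $\varepsilon$, independently of $y$, we have $\operatorname{osc}\psi\le\kappa$.

By coercivity, the equation $P'(u)+\psi'(u)=y$ has a solution. Every solution $u$ satisfies $|\partial_kP(u)|\le n+1\le2T$. So $\|u\|_1<\ell$ and $\psi'(u)=\Psi'(u)$. The equation then reads
$$\big(k-\tfrac12+t(u)\big)\varphi'(u_k)=y_k+\tfrac12s_k\qquad(k=1,\dots,n).$$
The right-hand sides have modulus at least $\frac12$. Hence $t(u)\notin[-k,-k+1]$ for each $k$. Since $t(u)\ge-n$, we get $t(u)>0$. Uniqueness follows from Lemma 3.3$(a)$, with $C=\Psi$. △

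REMARK 3.1. - The same example shows that the factor $1/n$ in Theorem 3.2 is optimal. Indeed, for $f(u,\lambda)=P(u)-\lambda(u)$ and $\Lambda=[-n,n]^n$, one has $\sup_\Lambda\inf_Xf\le0$ and $\inf_X\sup_\Lambda f=n$.

The proof of Theorem 1.2$(a)$ moves all the coordinates of $y$ by $\frac12$, which costs $\sqrt n/2$ in the Euclidean norm. To treat an arbitrary norm, we use half of the variables as a control. A move of bounded length in these variables will produce any prescribed pattern of signs in the other half.

LEMMA 3.4. - *Let $Z$ be a normed space of finite dimension at least $m$. There is a smooth map $o=(o_1,\dots,o_m):Z\to[-1,1]^m$, with $o(0)=0$, $\|o_k'\|\le1$ and bounded second derivatives, which takes every value in $\{-1,1\}^m$ on every closed ball of radius $21$.*

PROOF. In the closed ball of radius $6$ centred at $0$, take a maximal set of points with mutual distances greater than $3$. The closed balls of radius $3$ about these points cover the big ball. Comparing volumes, there are at least $2^m$ points. Choose distinct ones $q_s$, indexed by $s\in\{-1,1\}^m$.

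Let $A$ be a maximal subset of $Z$ with mutual distances greater than $15$. The points $a+q_s$, for $a\in A$, have mutual distances greater than $3$. For each $s$, every point of $Z$ is within $21$ of some $a+q_s$.

Mollify $z\mapsto\min\{1,(\frac54-\|z\|)^+\}$ with a kernel supported in the ball of radius $\frac14$. We obtain a smooth $1$-Lipschitzian function $g:Z\to[0,1]$, with $g(0)=1$ and $g(z)=0$ for $\|z\|\ge\frac32$. Put
$$o(z)=\sum_{a\in A}\sum_sg(z-a-q_s)\,s.$$
The summands have disjoint supports. The map $o$ vanishes at distance $\frac32$ from any of the centres, so a translation gives $o(0)=0$. △

*Proof of Theorem 1.2$(b)$.* For $n=1$, use part $(a)$. Let $n\ge2$, and put $m=\lfloor n/2\rfloor\ge n/3$. Take $\varepsilon<\frac1{42}$ small and $T=m-21\varepsilon$. Write $X=X_1\oplus X_2$, with $\dim X_1=m$, and choose a basis $e_1,\dots,e_m$ of $X_1$ consisting of unit vectors. Represent each $x\in X$ as
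$$x=\varepsilon\sum_{k=1}^mu_ke_k+\xi,\qquad u\in\mathbf R^m,\ \xi\in X_2.$$
Let $o$ be given by Lemma 3.4 on $Z=X_2^*$.

Choose a bounded $C^2$ function $\omega:\mathbf R\to\mathbf R$, with $\omega(s)=s$ on $[-2,2]$ and $C_0:=\sup|\omega''|<+\infty$. For $|r|\le1$, the function
$$w_r(s)=r(s-\omega(s))+\frac{C_0}2\big((|s|-2)^+\big)^2$$
is convex and $C^1$, and it vanishes on $[-2,2]$. In particular, $s\,w_r'(s)\ge0$.

Let $Q$ be a positive definite quadratic form on $Z$. For $M>0$, put
$$L(u,z)=P(u)-\sum_{k=1}^mo_k(z)\,\omega(u_k)+\frac{C_0}2\sum_{k=1}^m\big((|u_k|-2)^+\big)^2-MQ(z).$$
Take $M$ so large that $L(u,\cdot)$ is strongly concave, uniformly in $u$, and that $2\|z\|-MQ(z)\le\varepsilon$ on $Z$. Define
$$F(x)=\max_{z\in Z}\big(z(\xi)+L(u,z)\big).$$
The maximum point $z$ is unique and depends continuously on $x$. Hence $F$ is $C^1$, with $\partial_\xi F=z$ and $\partial_uF=\partial_uL(u,z)$. Since $o$ and $\omega$ are bounded, $F$ has at least quadratic growth.

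We have $F(0)\ge L(0,0)=T$. At the two opposite points $(u,\xi)=(\pm\bar u,0)$, the bound $|o_1(z)|\le\|z\|$ gives $F\le\varepsilon$. So $F\in\mathcal F_2(X)$ and
$$\gamma(F)\ge m-22\varepsilon.\tag{5}$$

Given $y\in X^*$, put
$$z=y|_{X_2},\qquad v_k=\varepsilon y(e_k)+o_k(z).$$
The equation $F'(x)=y$ is equivalent to the system
$$\partial_kP(u)+w'_{o_k(z)}(u_k)=v_k\qquad(k=1,\dots,m),\tag{6}$$
$$\xi=MQ'(z)+\sum_{k=1}^m\omega(u_k)\,o_k'(z).\tag{7}$$
Equation (7) determines $\xi$ from $u$. For the solutions of (6), we make two observations.

- If $t(u)\le0$, then $\|u\|_1<\ell<2$ by Lemma 3.3$(c)$ and $(b)$. Hence $P'(u)=v$, and so
$$\max_k|v_k|\le T,\qquad\min_k|v_k|<1-21\varepsilon.\tag{8}$$
- There is at most one solution with $t(u)>0$, by Lemma 3.3$(a)$. For it, the two terms on the left of (6) cannot have opposite signs. Hence $|\partial_kP(u)|\le|v_k|$.

Suppose that $S(y)$ has at least two points. Then (8) holds. So every solution satisfies $|\partial_kP(u)|\le T$ for all $k$, and hence $\|u\|_1<\ell$. In (7), the term $MQ'(z)$ is the same for all solutions, and $\|o_k'(z)\|\le1$. Therefore
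$$R(F)\le2\ell(1+\varepsilon).\tag{9}$$

Finally, let $y\in X^*$ be arbitrary, and choose signs $s_k$ with $s_ky(e_k)\ge0$. By Lemma 3.4 and the Hahn-Banach theorem, there is $\tilde y\in X^*$ such that $\|\tilde y-y\|\le21$ and $o(\tilde y|_{X_2})=(s_1,\dots,s_m)$. The corresponding numbers $\tilde v_k$ satisfy $s_k\tilde v_k\ge1-21\varepsilon$. So (8) fails for $\tilde y$, and $S(\tilde y)$ is a singleton. Thus $\rho_2(F)\le21$.

Together with (5) and (9), this gives
$$\rho_2(F)R(F)\le\frac{42\,\ell(1+\varepsilon)}{m-22\varepsilon}\,\gamma(F).$$
As $\varepsilon\to0$, the coefficient tends to $42/m\le126/n$. The conclusion follows for small $\varepsilon$. △

REMARK 3.2. - In the Hilbert case, these examples satisfy the assumptions of Theorem A. More precisely, let $X$ be a finite-dimensional Hilbert space, $F\in\mathcal F_2(X)$ and $\mu>0$. Then there is $y_0$ such that
$$J=F+\tfrac\mu2\|\cdot\|^2-\langle y_0,\cdot\rangle$$
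satisfies $2\theta<\mu<2\eta$. The second inequality holds for every $y_0$.

If $F+\frac\mu2\|\cdot\|^2$ is convex, choose $u,x$ with $F(x)<F(u)+\langle F'(u),x-u\rangle$, and take $y_0=F'(u)+\mu u$. Then $u\in M_J$ and $J(x)-J(u)<\frac\mu2\|x-u\|^2$. Otherwise, $y_0$ can be chosen so that $J$ has two global minima ([10], Corollary 1), and then $\theta=0$. The linear term changes none of $\gamma$, $R$, $\rho_k$.

It remains to give the infinite-dimensional example.

*Proof of Theorem 1.4.* We may take $X=L^2(]0,1[,Y)$, where $Y$ is an infinite-dimensional Hilbert space. Put
$$J(x)=\frac12\int_0^1s\|x(s)\|^2ds+\frac12\big(\|x\|^2-\log(1+\|x\|^2)\big).$$
Then $M_J=\{0\}$. Considering functions concentrated near $s=0$, we see that $\theta=0$ and $\eta=\frac12$.

Fix $\mu\in\,]0,1[$. The function $F=J-\frac\mu2\|\cdot\|^2$ lies in $\mathcal F_2(X)$, and the equation $F'(x)=y$ reads
$$(s+t)\,x(s)=y(s)\ \text{ a.e.},\qquad t=\frac{\|x\|^2}{1+\|x\|^2}-\mu.\tag{10}$$
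Let $E_\mu$ be the set of all functions $s\mapsto(s-\tau)x(s)$ with $\tau\in[0,\mu]$ and $\|x\|^2\le\mu/(1-\mu)$. It is bounded, and it is closed by weak compactness.

If (10) has a solution with $t\le0$, then $y\in E_\mu$. There is at most one solution with $t>0$, since $\|y/(s+t)\|$ is non-increasing in $t>0$. So uniqueness holds outside $E_\mu$.

For existence, let $y\notin E_\mu$ and put $x_t=y/(s+t)$ for $t>0$. By monotone convergence, $\lim_{t\to0^+}\|x_t\|^2>\mu/(1-\mu)$, for otherwise $y\in E_\mu$ with $\tau=0$. Hence the continuous function
$$t\mapsto\frac{\|x_t\|^2}{1+\|x_t\|^2}-\mu-t$$
is positive near $0$. It is negative at $1-\mu$, and so it has a zero, which gives a solution.

Take an orthonormal sequence $(e_j)$ in $Y$. Let $D$ be the set of all $y\in X$ such that, for some $j$, the function $\langle y(\cdot),e_j\rangle$ is a positive constant, while $\langle y(\cdot),e_i\rangle=0$ for all $i>j$. A similar cone is used in [10], Proposition 1. The set $D$ is convex and dense, and each of its elements has $\operatorname{ess\,inf}\|y(s)\|>0$. Since $1/(s-\tau)$ is not square integrable on $]0,1[$ for any $\tau\in[0,1]$, we have $D\cap E_\mu=\emptyset$. Thus $E_\mu$ is nowhere dense.

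Finally, let $y\in E_\mu$ and let $x$ solve (10). If $t\ge(1-\mu)/2$, then $\|x\|\le2\|y\|/(1-\mu)$. Otherwise, $\|x\|^2\le(1+\mu)/(1-\mu)$. Since $E_\mu$ is bounded, $R(F)<+\infty$. △

REMARK 3.3. - Two questions remain open here.

First, Theorem 1.4 rules out the versions of Theorem A with an open set of data, or with data in a prescribed dense convex set, when no compactness is assumed. It does not decide whether, in infinite dimension, a single $y$ with three solutions must always exist.

Second, in Theorem 1.2$(a)$ all the solutions belonging to data with more than one solution lie in a fixed ball of radius close to $1$. In Theorem 1.2$(b)$ only the diameter of each solution set is controlled. We do not know whether the order $1/n$ remains optimal for the Euclidean norm when $R(F)$ is replaced by the diameter of the set of all these solutions.
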